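# The Exact Minimax Risk of Inference Without Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on one coefficient of a linear model with $p>n$ Gaussian controls of arbitrary covariance. The oracle least-squares variance is known to be attainable, with no compatibility condition, when the sparsities $s$ and $s_\Omega$ of the two nuisance regressions are $o(\sqrt n/\log p)$. We find the limiting minimax risk, constant included, for sparsities up to $o(n/\log p)$. It depends on them only through $\kappa=\lim (s\wedge s_\Omega)\log(p/n)/\sqrt n$. When $p$ grows faster than every power of $n$, it equals the minimax risk of an explicit Gaussian experiment with a bounded bias. For a fully Gaussian design, the oracle mean squared error is multiplied by exactly $1+\kappa^2$. One estimator attains this for all $\kappa$, and its guarantee holds for every matrix of controls. If the residual of the covariate of interest is not Gaussian, the risk instead levels off at a second efficiency bound, which we compute and attain. For any other growth with $p/n\to\infty$, our bounds agree at $\kappa=0$ and $\kappa=\infty$ and otherwise differ by at most a factor of two in $\kappa$.

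## 1 Introduction

Confidence intervals for a single coefficient of a high-dimensional regression go back to the de-biased lasso of Javanmard & Montanari (2014), van de Geer, Bühlmann, Ritov & Dezeure (2014), and Zhang & Zhang (2014). The setting is the pair of linear models

$$Y=X\beta+Z\gamma+\epsilon,\qquad X=Z\delta+\eta, \tag{1}$$

where $\beta\in\mathbb R$ is the target and $\gamma,\delta\in\mathbb R^p$ have at most $s$ and $s_\Omega$ non-zero entries. The lasso requires a compatibility condition on the design. Law & Ritov (2019, Theorem 3.5) showed that the inference problem does not. For a Gaussian design of arbitrary covariance, they obtained the limit $\mathcal N(0,\sigma_\epsilon^2/\sigma_\eta^2)$ whenever $(s\vee s_\Omega)\log p=o(\sqrt n)$. A 2020 revision allows sub-Gaussian errors and general $Z$ under the same sparsity rate.

Two lines of work go beyond this rate. The first shows that only the easier nuisance regression needs to be very simple. For well-conditioned designs, rates such as $n^{-1/2}+(s\wedge s_\Omega)\log(p)/n$ appear in Cai & Guo (2017), Javanmard & Montanari (2018), Bellec & Zhang (2022), and Bradic, Fan & Zhu (2022). Gu, Yin, Cai & Fan (2026), Gu (2026), and Hu & Simchi-Levi (2026) give analogous rates for general function classes, without eigenvalue conditions. The second line exploits a non-Gaussian $\eta$. Mackey, Syrgkanis & Zadik (2018) reach sparsity $o(n^{2/3}/\log p)$ in this way, and Jin, Mackey & Syrgkanis (2025) obtain robustness of any fixed order.

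Once the oracle variance is out of reach, these works determine the optimal risk at best up to an unspecified constant. Sharp constants are known for estimating a whole sparse vector (cf Guo, Ghosh, Weng & Maleki (2024)) but, to our knowledge, not for $\beta$. The constant matters, since an interval cannot be widened for bias without a numerical bound. This leaves a question: what is the exact cost of leaving the ultra-sparse regime, and does an ill-conditioned design increase it?

Our main result, Theorem 3.6, answers this when $\log n=o(\log p)$. Let $J$ be the Fisher information of $\eta_1$. The oracle information $\sigma_\eta^2/\sigma_\epsilon^2$ splits into two parts. The part $(\sigma_\eta^2-1/J)/\sigma_\epsilon^2$ is available at all the sparsities we consider. The remainder $1/(J\sigma_\epsilon^2)$ comes with an unavoidable bias of up to $\kappa$ standard errors. For Gaussian $\eta$ the first part vanishes, and the optimal fixed-length interval uses the quantiles of $|\mathcal N(\kappa,1)|$. The upper bound holds for every covariance of $Z$ and the lower bound holds for the identity, so ill-conditioning does not even change the constant. The theorem of Law & Ritov (2019) is contained in the case $\kappa=0$.

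### 1.1 Organization of the paper

Section 2 defines the estimators and lists the assumptions. Section 3 gives their limiting distributions and then the minimax theorem. Section 4 describes what remains open. Proofs are in Section 5.1.

## 2 Model

We observe $(X,Z,Y)$ from equation (1), with $Z\in\mathbb R^{n\times p}$ and $p>n$. Our estimators also use a pilot sample $(\tilde X,\tilde Z,\tilde Y)$ of size $n_0=o(n)$ from the same model. Whether these observations are counted in $n$ does not affect any limit.

### 2.1 Notation

The laws of $\eta_1$ and $\epsilon_1$ are fixed. Everything else may depend on $n$, so our limits are uniform in the parameters. Functions act on vectors coordinatewise, $N$ is a standard Gaussian variable, and $C$ is a constant that may change between lines. For $m\subseteq\{1,\dots,p\}$, we write $Q_m$ and $P_m$ for the projections onto the column spaces of $Z_m$ and $(X,Z_m)$. We put $\|v\|_\Sigma^2\triangleq v^T\Sigma v$.

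The Fisher information is

$$J\triangleq\sup_\phi\frac{(\mathbb E\phi'(\eta_1))^2}{\mathbb E\phi(\eta_1)^2}\in(0,\infty], \tag{2}$$

over smooth compactly supported $\phi$ with non-zero denominator. It is finite exactly when $\eta_1$ has an absolutely continuous density $g$ whose score $\psi\triangleq-g'/g$ is square integrable, and then $J=\mathbb E\psi(\eta_1)^2$ (Huber (1981), Chapter 4). In that case $\mathbb E\phi(\eta_1)\psi(\eta_1)=\mathbb E\phi'(\eta_1)$ for Lipschitz $\phi$.

Define $\chi(x)\triangleq x-\psi(x)/J$, reading $\psi/J$ as zero if $J=\infty$. Then

$$\mathbb E\chi(\eta_1)^2=\mathbb E\chi(\eta_1)\eta_1=\sigma_\eta^2-1/J,$$

which vanishes only for Gaussian $\eta_1$. If $J<\infty$, also $\mathbb E\chi(\eta_1)\psi(\eta_1)=0$. Three variances will appear:

$$v_0\triangleq\frac{\sigma_\epsilon^2}{\sigma_\eta^2},\qquad v_1\triangleq\frac{\sigma_\epsilon^2}{\sigma_\eta^2-1/J},\qquad v_2\triangleq\sigma_\epsilon^2J.$$

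They satisfy $1/v_0=1/v_1+1/v_2$.

The procedures take as input a sparsity bound $u$ and a number $L$, typically $\log(p/n)$. From these we set

$$\rho\triangleq\left(\frac{u\{L+\log(en/u)\}}{n}\right)^{1/4},\qquad \nu\triangleq L^{-1/2}+\rho^{1/2},\qquad \tau\triangleq4L(1+\sqrt\nu),$$

and we take $n_0\asymp n\rho^2$. Finally,

$$k\triangleq s\wedge s_\Omega,\qquad\kappa_n\triangleq kL/\sqrt n.$$

### 2.2 Motivation and Polarization

On the pilot sample, let $\tilde\delta$ minimize $\|\tilde X-\tilde Zv\|$ and let $(\tilde\beta,\tilde\gamma)$ minimize $\|\tilde Y-\tilde Xb-\tilde Zv\|$, both subject to $\|v\|_0\le u$. Let $\tilde\sigma_\eta^2$ and $\tilde\sigma_\epsilon^2$ be the two mean squared residuals. Ties are broken measurably, and an estimator is set to zero where it is undefined.

#### 2.2.1 The polarization estimator

For a set $m_0$ of at most $2u$ columns, let $\|v\|_\circ$ count the non-zero coordinates of $v$ outside $m_0$. We take $m_0=\emptyset$ except in Lemma 5.2. Define

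$$M(w)\triangleq\min_{v\in\mathbb R^p}\left\{\|w-Zv\|^2+\tau\|v\|_\circ\right\}.$$

This is a penalized criterion of the kind studied by Birgé & Massart (2001), but we use only its value and discard the minimizer.

If the relevant columns were known, the numerator of the least-squares estimator would be a quarter of the difference between the residual sums of squares of $Y+X$ and $Y-X$. Gnanadesikan & Kettenring (1972) used this identity to turn scale estimates into covariance estimates, and we apply it to $M$.

Suppose that $\beta=0$. Then $M(Y\pm X)$ may miss $\|\epsilon\pm\eta\|^2$ by far more than $\sqrt n$. However, both errors turn out to be deterministic up to $o_P(\sqrt n)$. They are also close to each other, because the signals $\gamma+\delta$ and $\gamma-\delta$ differ in at most $s_\Omega$ coordinates, and in at most $s$ after a change of sign.

To define the estimator, rescale $X$ and $Y$ so that $\tilde\sigma_\eta=\tilde\sigma_\epsilon=1$, and let

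$$\Psi(b)\triangleq\frac{M(Y-bX+X)-M(Y-bX-X)}{4n}.$$

Let $\check b$ minimize $|\Psi|$ over the grid $\{b\in\tilde\beta+n^{-1/2}\mathbb Z:|b-\tilde\beta|\le\nu\}$. Then

$$\hat\beta_{P}\triangleq\check b+\Psi(\check b),$$

converted back to the original units. This estimator needs neither $k$ nor knowledge of which regression is sparser.

#### 2.2.2 The instrumental estimator

Define the residuals

$$U\triangleq X-Z\tilde\delta,\qquad V\triangleq Y-X\tilde\beta-Z\tilde\gamma.$$

When $Z$ is Gaussian, Stein's identity shows that $U_1\mathbb E\phi'(U_1)-\phi(U_1)$ is uncorrelated with the controls. Mackey et al. (2018) use instruments of this form with polynomial $\phi$, and identification through non-Gaussianity goes back to Reiersøl (1950). For efficiency, we choose $\phi$ by an empirical version of equation (2), in the spirit of Cox (1985).

Let $K\triangleq\rho^{-1/4}$, and consider the functions $\phi$ such that $|\phi|\le K$, $|\phi'|\le K$, and $\phi'$ is $K$-Lipschitz. Among these, let $\hat\phi$ minimize the average of $\phi^2$ over the pilot residuals $\tilde X-\tilde Z\tilde\delta$, subject to the average of $\phi'$ being one. Put

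$$\hat a\triangleq\frac1n\sum_{i=1}^n\hat\phi'(U_i),\qquad H\triangleq\hat aU-\hat\phi(U),\qquad\hat\beta_{IV}\triangleq\tilde\beta+\frac{H^TV}{H^TU}.$$

### 2.3 Assumptions

**(A)** The noise variables of both samples are independent of each other and of $(Z,\tilde Z)$. The $\epsilon_i$ are $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. The $\eta_i$ are identically distributed with mean zero, variance $\sigma_\eta^2>0$, and a finite fourth moment. Moreover, $\|Z\delta\|^2=O_P(n)$.

**(B1)** The $\eta_i$ are Gaussian.

**(B2)** The rows of $Z$ and $\tilde Z$ are independent $\mathcal N_p(0,\Sigma)$, where $\Sigma$ is arbitrary and possibly singular.

**(C)** $u\ge s\vee s_\Omega\vee1$, $\ L\to\infty$, $\ \log(p/n)\le L+O(1)$, and $uL/n\to0$.

**(D)** $\eta_1$ has a positive density whose score $\psi$ has a bounded continuous derivative.

**Remark 2.1.** The assumptions of Law & Ritov (2019, Theorem 3.5) imply all of the above, with $L=\log p$ and $\kappa_n\to0$. Assumption (C) gives $\rho\to0$ and $\nu\to0$. Assumption (D) is needed only for the minimax theorem. It covers the Gaussian, logistic, and Student laws.

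## 3 Theoretical Results

We first describe the behavior of $M$, then the two estimators, and finally the minimax risk.

### 3.1 Fluctuations of the Penalized Fit

Treat $Z$ as fixed, let $\xi\sim\mathcal N_n(0,I_n)$, and define

$$R(\vartheta,\zeta)\triangleq M(Z\vartheta+\zeta)-\|\zeta\|^2,\qquad r(\vartheta,\sigma)\triangleq\mathbb ER(\vartheta,\sigma\xi).$$

**Proposition 3.1.** *Assume (C) and fix $C_0>0$. There is a sequence $D_n=o(n)$ such that the following hold for all large $n$, every $Z$ and $m_0$, all $\vartheta,\vartheta'$ with $\|\vartheta\|_\circ,\|\vartheta'\|_\circ\le2u$, and all $\sigma,\sigma'>0$ with $|\sigma^2-2|,|\sigma'^2-2|\le C_0\nu$:*

1. $|r(\vartheta,\sigma)-r(\vartheta',\sigma)|\le\tau\left(\|\vartheta-\vartheta'\|_\circ\wedge\|\vartheta+\vartheta'\|_\circ\right)$.
2. $\operatorname{Var}R(\vartheta,\sigma\xi)\le D_n$.
3. $|r(\vartheta,\sigma)-r(\vartheta',\sigma')|\le D_n|\sigma-\sigma'|+\sqrt{D_n}\,\|Z(\vartheta-\vartheta')\|+\|Z(\vartheta-\vartheta')\|^2$.

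### 3.2 Inference on $\beta$

The next theorem makes no distributional or spectral assumption on $Z$.

**Theorem 3.2.** *Under (A), (B1), and (C),*

$$\sqrt{n/v_0}\,(\hat\beta_P-\beta)=\frac{\eta^T\epsilon}{\sigma_\eta\sigma_\epsilon\sqrt n}+B_n+o_P(1+\kappa_n),$$

*where $B_n$ depends on the data only through $Z$ and the pilot sample, and $|B_n|\le\kappa_n$.*

The first term is independent of $B_n$. Given $(X,Z)$, it is centered Gaussian with variance tending to one in probability. Writing $q_\alpha(\kappa)$ for the $1-\alpha$ quantile of $|N+\kappa|$, we obtain the following.

**Corollary 3.2.1.** *Under (A), (B1), and (C), if $\kappa_n\to0$ then $\sqrt n(\hat\beta_P-\beta)\xrightarrow{\mathcal L}\mathcal N(0,v_0)$, both unconditionally and, in probability, given $(X,Z)$. If $\kappa_n=O(1)$, then the interval*

$$\hat\beta_P\pm q_\alpha(\kappa_n)\frac{\tilde\sigma_\epsilon}{\tilde\sigma_\eta\sqrt n} \tag{3}$$

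*has asymptotic coverage at least $1-\alpha$.*

**Remark 3.3.** Law & Ritov (2019) conjectured that the $\sqrt n$ rate on unrestricted designs requires $ss_\Omega<n$, up to logarithms. Corollary 3.2.1 with $p=n^2$, $s=n^{0.9}$, and $s_\Omega=n^{0.4}$ shows otherwise, in line with the rates of Gu (2026). Their revision argues that both sparsities must be $O(\sqrt n/\log p)$, over a parameter space that does not bound $\sigma_\eta$ below. For fixed $\sigma_\eta$ there is no such restriction.

**Theorem 3.4.** *Under (A), (B2), and (C), if $\eta_1$ is not Gaussian then*

$$\sqrt n(\hat\beta_{IV}-\beta)=\frac{\chi(\eta)^T\epsilon}{(\sigma_\eta^2-1/J)\sqrt n}+o_P(1)\xrightarrow{\mathcal L}\mathcal N(0,v_1).$$

Here $\kappa_n$ is unrestricted and the law of $\eta_1$ is unknown. If $J=\infty$, as for a uniform or discrete law, then $v_1$ is the oracle variance.

### 3.3 The Minimax Risk and its Applications

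By a loss we mean a bounded, even, lower semicontinuous function $\ell\ge0$ that is non-decreasing on $[0,\infty)$. Infima below range over all estimators, including randomized ones.

**Definition 3.5.** For $\kappa\in[0,\infty]$, the *limit experiment* consists of independent observations

$$T_1\sim\mathcal N(h,v_1),\qquad T_2\sim\mathcal N(h+\theta,v_2),\qquad h\in\mathbb R,\quad|\theta|\le\kappa\sqrt{v_2}.$$

For Gaussian $\eta_1$, we have $v_2=v_0$ and $T_1$ is absent. The minimax risk is $\mathcal R_\ell(\kappa)\triangleq\inf_{\hat h}\sup_{h,\theta}\mathbb E\ell(\hat h-h)$.

Gaussian problems with a bounded bias are classical (cf Bickel (1984) and Armstrong & Kolesár (2018)). Our contribution is to show that this particular one governs model (1).

Let $\Theta_n$ be the set of $(\beta,\gamma,\delta,\Sigma)$ with $\|\gamma\|_0\le s$, $\|\delta\|_0\le s_\Omega$, and $\|\delta\|_\Sigma\le1$. With $n$ now the total sample size, put

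$$\mathcal R_{\ell,n}\triangleq\inf_{\hat\beta}\sup_{\Theta_n}\mathbb E\,\ell\big(\sqrt n(\hat\beta-\beta)\big).$$

Let $A\triangleq\liminf\log p/\log n$ and

$$\omega\triangleq\begin{cases}1/2&\text{if }A\le2,\\ (\sqrt{2A}-1)^2/(2A-2)&\text{if }2<A<\infty,\\ 1&\text{if }A=\infty.\end{cases}$$

**Theorem 3.6.** *Assume (A), (B2), (C), and (D), with $L=\log(p/n)=o(\sqrt n)$ and $\kappa_n\to\kappa\in[0,\infty]$. For every loss $\ell$,*

$$\mathcal R_\ell(\omega\kappa)\le\liminf_{n\to\infty}\mathcal R_{\ell,n}\le\limsup_{n\to\infty}\mathcal R_{\ell,n}\le\mathcal R_\ell(\kappa).$$

*In particular, $\mathcal R_{\ell,n}\to\mathcal R_\ell(\kappa)$ if $\log n=o(\log p)$, or if $\kappa\in\{0,\infty\}$. The lower bound holds even when $\Sigma=I_p$ is known.*

For a fully Gaussian design, the answer is explicit.

**Corollary 3.6.1.** *In Theorem 3.6, suppose that (B1) holds and $\log n=o(\log p)$.*

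*(i) If $\kappa<\infty$, then*

$$\lim_{T\to\infty}\lim_{n\to\infty}\inf_{\hat\beta}\sup_{\Theta_n}\mathbb E\left\{n(\hat\beta-\beta)^2\wedge T\right\}=(1+\kappa^2)\frac{\sigma_\epsilon^2}{\sigma_\eta^2},$$

*and, for every $x\ge\kappa$,*

$$\lim_{n\to\infty}\inf_{\hat\beta}\sup_{\Theta_n}\mathbb P\left(\sqrt{n/v_0}\,|\hat\beta-\beta|>x\right)=\mathbb P(|N+\kappa|>x).$$

*Both values are attained by $\hat\beta_P$. Hence, for $\alpha\le1/2$, no uniformly valid fixed-length interval is asymptotically shorter than (3).*

*(ii) If $\kappa=\infty$, consider the event*

$$|\hat\beta-\beta|>c\,\frac{\sigma_\epsilon}{\sigma_\eta}\,\frac{(s\wedge s_\Omega)\log p}{n}.$$

*For $c>1$ and $\hat\beta=\hat\beta_P$, its maximal probability over $\Theta_n$ tends to zero. For $c<1$ and any $\hat\beta$, its maximal probability is at least $1/2-o(1)$.*

In the non-Gaussian case, $v_1$ is a second efficiency bound.

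**Corollary 3.6.2.** *In Theorem 3.6, if $\eta_1$ is not Gaussian and $\kappa=\infty$, then $\mathcal R_{\ell,n}\to\mathbb E\ell(\sqrt{v_1}N)$ for every loss, and $\hat\beta_{IV}$ attains this limit.*

**Remark 3.7.** For the Student law with five degrees of freedom, $\sigma_\eta^2=5/3$ and $J=3/4$, so $v_1=5v_0$. As $s\wedge s_\Omega$ passes through the order $\sqrt n/L$, the efficient variance is multiplied by five. It then stays constant for all sparsities up to $o(n/L)$.

## 4 Discussions

The oracle limit of Law & Ritov (2019) is one end of a family of limit experiments indexed by $\kappa$, and no member of the family requires a compatibility condition.

Three limitations remain. First, when $p$ is polynomial in $n$ and $0<\kappa<\infty$, we determine the bias only up to the factor $\omega\in[1/2,1)$. We do not know whether an ill-conditioned design is strictly harder than the identity there. Second, for non-Gaussian $\eta_1$ and finite $\kappa$, the rule attaining $\mathcal R_\ell(\kappa)$ uses $\kappa$, $\sigma_\epsilon$, and the law of $\eta_1$. The estimators $\hat\beta_P$ and $\hat\beta_{IV}$ use none of these. Third, like exact exponential weighting, our procedures search over exponentially many models, so the results concern statistical limits only.

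## 5 Appendix

### 5.1 Proof of Results

#### 5.1.1 Proof of the Fluctuation Bounds

*Proof of Proposition 3.1.* A change of variable gives

$$R(\vartheta,\zeta)=\min_v\left\{\|\zeta-Zv\|^2+\tau\|v+\vartheta\|_\circ\right\}-\|\zeta\|^2.$$

Hence $|R(\vartheta,\zeta)-R(\vartheta',\zeta)|\le\tau\|\vartheta-\vartheta'\|_\circ$. Also $R(-\vartheta,-\zeta)=R(\vartheta,\zeta)$, so $r(-\vartheta,\sigma)=r(\vartheta,\sigma)$. This proves part 1.

Next, let $m_1\triangleq m_0\cup\operatorname{supp}\vartheta$, which has at most $4u$ elements. Put $\lambda\triangleq2L(1+\nu)$ and

$$\Xi\triangleq\max_m\left\{\|Q_{m\cup m_1}\xi\|^2-\lambda|m|\right\}\ge0.$$

With $t=(1-1/L)/2$, the $\chi^2$ moment generating function gives

$$\mathbb Ee^{t\Xi}\le\sum_mL^{(|m|+4u)/2}e^{-t\lambda|m|}\le L^{2u}\exp\left(p\sqrt L\,e^{-t\lambda}\right).$$

For large $n$, we have $t\lambda\ge L+\sqrt L-2$ and $p\le Cne^L$. By Jensen's inequality,

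$$\mathbb E\,\Xi\le C\left(u\log L+n\sqrt L\,e^{-\sqrt L}\right).$$

Let $\hat v$ attain $M(Z\vartheta+\sigma\xi)$ and let $\hat m$ be its support outside $m_0$. Write $\Delta\triangleq Z(\hat v-\vartheta)$ and $Q\triangleq Q_{\hat m\cup m_1}$, so that $Q\Delta=\Delta$. Comparing $\hat v$ with $\vartheta$,

$$\|\sigma Q\xi-\Delta\|^2+\tau|\hat m|\le\sigma^2\|Q\xi\|^2+2\tau u\le\sigma^2\Xi+\sigma^2\lambda|\hat m|+2\tau u.$$

For large $n$, $\tau-\sigma^2\lambda\ge L\nu$. Therefore $L|\hat m|$, then $\|Q\xi\|^2$, and then $\|\Delta\|^2$ are each at most $C(\Xi+uL)/\nu$. It follows that

$$\mathbb E\left(\|\Delta\|^2+\|Q\xi\|^2\right)\le Cn\left(\rho^{7/2}+Le^{-\sqrt L}\right)=o(n). \tag{4}$$

Take $D_n$ to be a sufficiently large multiple of this bound.

The map $\xi\mapsto R(\vartheta,\sigma\xi)$ is a minimum of finitely many quadratics, with gradient $-2\sigma\Delta$ almost everywhere. The Gaussian Poincaré inequality, $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$, and equation (4) give part 2.

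For part 3, put $w\triangleq Z(\vartheta-\vartheta')$ and use $\hat v$ as a candidate in the problem for $(\vartheta',\sigma')$. This gives

$$R(\vartheta',\sigma'\xi)-R(\vartheta,\sigma\xi)\le2\Delta^Tw+\|w\|^2-2\sigma'\xi^Tw+2(\sigma-\sigma')(Q\xi)^T\Delta.$$

Take expectations, apply equation (4), and exchange the roles of the two pairs. $\square$

#### 5.1.2 Proof of the Expansions of $\hat\beta_P$ and $\hat\beta_{IV}$

We begin with the pilot estimators.

**Lemma 5.1.** *Assume (A), (C), and either (B1) or (B2). Then*

$$|\tilde\beta-\beta|+|\tilde\sigma_\eta-\sigma_\eta|+|\tilde\sigma_\epsilon-\sigma_\epsilon|+n_0^{-1/2}\|\tilde Z(\tilde\delta-\delta)\|=O_P(\rho).$$

*Under (B2), also $\|\tilde\delta-\delta\|_\Sigma+\|\tilde\gamma-\gamma\|_\Sigma=O_P(\rho)$.*

*Proof.* There are $\exp\{O(n_0\rho^2)\}$ models of size at most $3u$. Moreover, $u=O(n_0\rho^2)$ and $n_0\rho^2\to\infty$. A union bound for $\chi^2$ variables gives

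$$\max_{|m|\le3u}\|\tilde P_m\tilde\epsilon\|+\max_{|m|\le3u}\|\tilde Q_m\tilde\eta\|=O_P(\sqrt{n_0}\,\rho).$$

Under (B2), the second term reduces to the Gaussian case by rotation invariance of $\tilde Z$: given $\tilde\eta\ne0$, the law of $\max_m\|\tilde Q_m\tilde\eta\|/\|\tilde\eta\|$ does not depend on $\tilde\eta$.

Comparing each least-squares fit with the truth bounds $\|\tilde Z(\tilde\delta-\delta)\|$ and $\|\tilde X(\tilde\beta-\beta)+\tilde Z(\tilde\gamma-\gamma)\|$ by twice the above maxima. The claims for $\tilde\sigma_\eta$ and $\tilde\sigma_\epsilon$ follow from the triangle inequality and the fourth moment assumption.

Now let $m$ be the union of the supports of $\delta$, $\gamma$, and $\tilde\gamma$. Applying $\tilde Q_m^\perp$ to the second fitted error gives $|\tilde\beta-\beta|\,\|\tilde Q_m^\perp\tilde\eta\|=O_P(\sqrt{n_0}\rho)$. Since $\|\tilde Q_m^\perp\tilde\eta\|^2/n_0\to\sigma_\eta^2$ in probability, the claim for $\tilde\beta$ follows.

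Under (B2), $\|\tilde X\|=O_P(\sqrt{n_0})$, so $\|\tilde Z(\tilde\gamma-\gamma)\|=O_P(\sqrt{n_0}\rho)$. The least singular value of an $n_0\times d$ standard Gaussian matrix exceeds $\sqrt{n_0}-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson & Szarek (2001)). Apply this on the range of each principal sub-matrix of $\Sigma$ of order $2u$. By a union bound, with probability tending to one, $\|\tilde Zv\|\ge\sqrt{n_0}\|v\|_\Sigma/2$ for all $2u$-sparse $v$. $\square$

From now on we condition on the pilot sample and treat its $O_P(\rho)$ errors as deterministic $O(\rho)$ sequences. This is legitimate because such bounds hold on events of probability arbitrarily close to one.

*Proof of Theorem 3.2.* The statement is invariant under rescaling, so we work in the rescaled units, where $\sigma_\eta,\sigma_\epsilon=1+O(\rho)$. Condition also on $Z$, with $\|Z\delta\|^2\le Cn$.

For a grid point $b$, let $t\triangleq\beta-b$, so that $|t|\le2\nu$. Then $Y-bX\pm X=Z\vartheta_\pm(t)+\zeta_\pm(t)$, where

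$$\vartheta_\pm(t)\triangleq\gamma+(t\pm1)\delta,\qquad\zeta_\pm(t)\triangleq\epsilon+(t\pm1)\eta.$$

The entries of $\zeta_\pm(t)$ are independent centered Gaussians with variance $\sigma_\pm^2(t)=\sigma_\epsilon^2+(t\pm1)^2\sigma_\eta^2=2+O(\nu)$. Define

$$d(t)\triangleq r(\vartheta_+(t),\sigma_+(t))-r(\vartheta_-(t),\sigma_-(t)).$$

Then

$$4n\Psi(b)=4\eta^T\epsilon+4t\|\eta\|^2+d(t)+F(t),$$

where $F(t)$ is centered. It has variance at most $4D_n$ by part 2 of Proposition 3.1.

Since $\sigma_+(0)=\sigma_-(0)$, part 1 gives $|d(0)|\le\tau k$. Part 3 gives

$$|d(t)-d(0)|\le C\left(D_n+\sqrt{nD_n}+n\nu\right)|t|=o(n)|t|.$$

As the grid has spacing $n^{-1/2}$,

$$\mathbb E\max_t\frac{F(t)^2}{n(1+\sqrt n|t|)^2}\le\frac{4D_n}{n}\sum_t\frac1{(1+\sqrt n|t|)^2}\le\frac{CD_n}{n}\to0.$$

Put $\Psi_0\triangleq\eta^T\epsilon/n+d(0)/(4n)$, so that $\sqrt n\Psi_0=O_P(1+\kappa_n)$. We have shown that, uniformly over the grid,

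$$\Psi(b)=t+\Psi_0+o_P(1)\left(|t|+n^{-1/2}\right). \tag{5}$$

Since $\rho=o(\nu)$, some grid point has $|t|\le n^{-1/2}$. Hence $|\Psi(\check b)|\le|\Psi_0|+O_P(n^{-1/2})$, and equation (5) yields $\sqrt n|\beta-\check b|=O_P(1+\kappa_n)$. Applying equation (5) once more,

$$\sqrt n(\hat\beta_P-\beta)=\sqrt n\,\Psi_0+o_P(1+\kappa_n).$$

The theorem follows with $B_n\triangleq d(0)/\{4\sqrt n(1+\sqrt\nu)\}$. $\square$

*Proof of Theorem 3.4.* We first show that

$$\mathbb E\hat\phi'(\eta_1)\to1,\qquad\mathbb E\{\hat\phi(\eta_1)-\psi(\eta_1)/J\}^2\to0. \tag{6}$$

Let $G$ be the distribution function of $\eta_1$. The expected $1$-Wasserstein distance from $G$ to the empirical law of $\tilde\eta$ is at most $n_0^{-1/2}\int\sqrt{G(1-G)}=O(\rho)$. By Lemma 5.1, the empirical law of the pilot residuals is also within $O_P(\rho)$ of $G$, and we include this bound in our conditioning.

Consequently, the pilot averages of $\phi^2$ and $\phi'$ are within $O(K^2\rho)=o(1)$ of their expectations, uniformly over the class. Any smooth compactly supported $\phi$ with $\mathbb E\phi'(\eta_1)=1$ becomes feasible after multiplication by $1+o(1)$. By equation (2), $\mathbb E\hat\phi(\eta_1)^2\le1/J+o(1)$, while the constraint gives $\mathbb E\hat\phi'(\eta_1)\to1$. This proves (6) when $J=\infty$. When $J<\infty$, use

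$$\mathbb E(\hat\phi-\psi/J)^2=\mathbb E\hat\phi^2-2\mathbb E\hat\phi'/J+1/J.$$

Next, with $t\triangleq\beta-\tilde\beta$, write

$$U=\eta+W,\qquad V=tU+W'+\epsilon, \tag{7}$$

where $W\triangleq Z(\delta-\tilde\delta)$ and $W'\triangleq Z(\gamma-\tilde\gamma+t\tilde\delta)$. The pairs $(W_i,W_i')$ are independent centered Gaussians, independent of $(\eta,\epsilon)$, with standard deviations $O(\rho)$. Moreover,

$$\hat\beta_{IV}-\beta=\frac{H^T(\epsilon+W')}{H^TU}.$$

Let $a\triangleq\mathbb E\hat\phi'(U_1)$ and $H^0\triangleq aU-\hat\phi(U)$. Since $K\rho\to0$, equation (6) gives $a\to1$ and $\mathbb E\{H_1^0-\chi(\eta_1)\}^2\to0$. Thus

$$(H^0)^T\epsilon=\chi(\eta)^T\epsilon+o_P(\sqrt n),\qquad(H^0)^TU/n\xrightarrow{P}\sigma_\eta^2-1/J.$$

Stein's identity gives $\mathbb E\hat\phi(U_1)W_1'=a\,\mathbb EW_1W_1'$, so $\mathbb EH_1^0W_1'=0$. Also $\mathbb E(H_1^0W_1')^2=O(K^2\rho^2)\to0$. Hence $(H^0)^TW'=o_P(\sqrt n)$.

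Finally, $H-H^0=(\hat a-a)U$ with $\hat a-a=O_P(K/\sqrt n)$, and $U^T(\epsilon+W')=O_P(\sqrt n+n\rho)$. Since $K=O(n^{1/16})$, replacing $H^0$ by $H$ changes the numerator by $o_P(\sqrt n)$ and the denominator by $o_P(n)$. $\square$

#### 5.1.3 Proof of the Upper Bound

In this section and the next, we take $\sigma_\epsilon=1$ without loss of generality.

For non-Gaussian $\eta_1$, the estimator $\hat\beta_{IV}$ supplies $T_1$. To obtain $T_2$, we polarize against the score. Fix $\mu\in(0,1)$, let $\xi\sim\mathcal N_n(0,I_n)$ be independent of the data, and put

$$c_\mu\triangleq\sqrt{(1-\mu^2)/J},\qquad S\triangleq c_\mu\psi(U)+\mu\xi,\qquad\hat\beta_\mu\triangleq\tilde\beta+\frac{M(V+S)-M(V-S)}{4nc_\mu}.$$

Here $M$ is computed with $m_0=\operatorname{supp}\tilde\gamma\cup\operatorname{supp}\tilde\delta$.

**Lemma 5.2.** *Assume (A), (B2), (C), (D), and $\kappa_n=O(1)$. In $V$ and $\hat\beta_\mu$, replace $\tilde\beta$ by a $\sqrt n$-consistent estimator computed from separate observations. Then*

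$$c_\mu\sqrt n(\hat\beta_\mu-\beta)=\frac{(c_\mu\psi(\eta)+\mu\xi)^T\epsilon}{\sqrt n}+B_n+o_P(1),$$

*where $B_n$ is independent of $(\eta,\epsilon,\xi)$ and $|B_n|\le\kappa_n$.*

*Proof.* We use equation (7), now with $t=O(n^{-1/2})$ after conditioning. Let $a\triangleq c_\mu\mathbb E\psi'(U_1)$ and $S^0\triangleq c_\mu\psi(U)-aW$. By Stein's identity, $\mathbb ES_1^0W_1=0$. As $\psi$ is Lipschitz, $S_1^0$ has a bounded fourth moment, and $\sigma_0^2\triangleq\mathbb E(S_1^0)^2=1-\mu^2+O(\rho)$.

We have $V\pm S=Z\vartheta_\pm+y\pm x$, where

$$\vartheta_\pm\triangleq\gamma-\tilde\gamma+t\tilde\delta\pm a(\delta-\tilde\delta),\qquad x\triangleq S^0+\mu\xi,\qquad y\triangleq\epsilon+tU.$$

Let $\sigma^2\triangleq1+\sigma_0^2+\mu^2=2+O(\rho)$, and define

$$d(Z)\triangleq r(\vartheta_+,\sigma)-r(\vartheta_-,\sigma),$$

$$F(Z,x,y)\triangleq R(\vartheta_+,y+x)-R(\vartheta_-,y-x)-d(Z).$$

Since $\|\vartheta_+-\vartheta_-\|_\circ\le s_\Omega$ and $\|\vartheta_++\vartheta_-\|_\circ\le s$, Proposition 3.1 gives $|d(Z)|\le\tau k$. If $\zeta\sim\mathcal N_n(0,I_n)$ is independent of everything else, the same proposition gives

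$$F(Z,\sigma_0\zeta+\mu\xi,\epsilon)=o_P(\sqrt n). \tag{8}$$

We transfer equation (8) to $(x,y)$ by a rotation. Let $\Pi$ project onto the orthogonal complement of $W$. Since $\mathbb ES_1^0W_1=0$, Chebyshev's inequality gives

$$\|S^0-\Pi S^0\|=O_P(1),\qquad\|\Pi S^0\|=\sigma_0\sqrt n+O_P(1).$$

The same bounds hold for $\sigma_0\zeta$. Let $\Gamma$ be the reflection that carries the direction of $\Pi S^0$ to that of $\Pi\zeta$, or the identity if this is undefined. It is a function of $(W,\eta,\zeta)$, and $\Gamma W=W$. The vectors

$$h_1\triangleq\Gamma S^0-\sigma_0\zeta,\qquad h_2\triangleq t\,\Gamma U$$

are functions of $(W,\eta,\zeta)$ with norms $O_P(1)$.

By (B2), $Z=Ww^T+Z^\perp$ for a fixed $w\in\mathbb R^p$, where $Z^\perp$ is independent of $W$ and has i.i.d. centered Gaussian rows. Hence, given $(W,\eta,\zeta)$, the triple $(\Gamma Z,\Gamma\xi,\Gamma\epsilon)$ has the same law as $(Z,\xi,\epsilon)$. Also, $F$ is unchanged when one orthogonal matrix is applied to all three arguments. Therefore

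$$F(Z,x,y)=F(\Gamma Z,\Gamma x,\Gamma y)\overset{\mathcal L}{=}F(Z,\sigma_0\zeta+\mu\xi+h_1,\epsilon+h_2).$$

Condition on $(Z,\eta,\zeta)$. By Cauchy–Schwarz, an event of probability $\pi$ for $(\mu\xi,\epsilon)$ has probability at most

$$\sqrt\pi\,\exp\left\{\tfrac12\left(\|h_1\|^2/\mu^2+\|h_2\|^2\right)\right\}$$

after a shift by $(h_1,h_2)$. The exponential factor is $O_P(1)$, so equation (8) implies $F(Z,x,y)=o_P(\sqrt n)$.

It follows that

$$M(V+S)-M(V-S)=4x^Ty+d(Z)+o_P(\sqrt n).$$

Finally, $x^T\epsilon=(c_\mu\psi(\eta)+\mu\xi)^T\epsilon+o_P(\sqrt n)$, and $x^TU/n\to c_\mu\mathbb E\psi(\eta_1)\eta_1=c_\mu$ in probability. The lemma follows with $B_n\triangleq d(Z)/\{4\sqrt n(1+\sqrt\nu)\}$. $\square$

*Proof of the upper bound in Theorem 3.6.* Suppose first that $\kappa=\infty$. On the subfamily $\theta=-h$, the observation $T_2$ is ancillary. For Gaussian $\eta_1$, this gives $\mathcal R_\ell(\infty)=\sup\ell$, and there is nothing to prove. Otherwise, minimaxity of a Gaussian observation for its own mean gives $\mathcal R_\ell(\infty)=\mathbb E\ell(\sqrt{v_1}N)$. This is attained by Theorem 3.4, since $\ell$ has at most countably many discontinuities.

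Now let $\kappa<\infty$, with $\eta_1$ not Gaussian. Apply Theorem 3.4 to a fraction $\mu$ of the sample to obtain the preliminary estimator needed in Lemma 5.2. Compute $\hat\beta_{IV}$ and $\hat\beta_\mu$ from the rest.

Take any sequence of parameters, and pass to a subsequence along which $B_n$ converges in law. Since $\mathbb E\chi(\eta_1)\psi(\eta_1)=0$, the two expansions give

$$\sqrt n\left(\hat\beta_{IV}-\beta,\ \hat\beta_\mu-\beta\right)\xrightarrow{\mathcal L}\frac1{\sqrt{1-\mu}}\left(\sqrt{v_1}\,N_1,\ \sqrt{\frac{v_2}{1-\mu^2}}\,(N_2+B)\right).$$

Here $N_1,N_2$ are standard Gaussian, $|B|\le\kappa/\sqrt{1-\mu}$, and the three variables are independent.

Let $\hat T$ be $\sqrt n(\hat\beta_{IV},\hat\beta_\mu)$ plus an independent $\mathcal N_2(0,\mu^2I_2)$ vector, and put $h=\sqrt n\beta$. The added noise makes the density of $\hat T-(h,h)$ converge pointwise, and hence in total variation by Scheffé's lemma. Thus, in the limit, the law of $\hat T$ is within total variation $\pi(\mu)$ of a mixture over $|\theta|\le\kappa\sqrt{v_2}$ of the laws in Definition 3.5. Here $\pi(\mu)\to0$ as $\mu\to0$, uniformly in the law of $B$.

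For any rule $\hat h$ in the limit experiment, the estimator $\hat h(\hat T)/\sqrt n$ therefore has limiting maximal risk at most

$$\sup_{h,\theta}\mathbb E\ell(\hat h-h)+\pi(\mu)\sup\ell.$$

Let $\mu\to0$ and minimize over $\hat h$. For Gaussian $\eta_1$, apply the same argument to the single statistic $\sqrt n\hat\beta_P$, using Theorem 3.2. $\square$

#### 5.1.4 Proof of the Lower Bound

As in Cai & Guo (2017), we give $\gamma$ and $\delta$ a common random support. Take $\Sigma=I_p$, fix $c\in(0,\omega)$, and set

$$b\triangleq\sqrt{cL/n},\qquad a\triangleq b/\sqrt J.$$

For $1\le k'\le k$, form $k'$ disjoint blocks of $p_0\triangleq\lfloor p/k'\rfloor$ columns. Independently select one column uniformly from each block. On the column selected from block $j$, let $\delta$ equal $a$ and let $\gamma$ equal $e_jb$, where the signs $e_j\in\{-1,1\}$ are fixed. All other entries are zero.

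The next lemma says that the controls then carry no usable information. Its proof uses the soft-covering bound from information theory (cf Hayashi (2011)). The constant $\omega$ corresponds to the detection boundary of Ingster, Tsybakov & Verzelen (2010).

**Lemma 5.3.** *Under the assumptions of Theorem 3.6, suppose that $k'\le\sqrt n$ or $A=\infty$. Under the above mixture, the total variation distance between the law of $(Z,(X,Y))$ and the product of its two marginals tends to zero.*

*Proof.* By Pinsker's inequality, it suffices to show that the mutual information $\mathcal I(Z;X,Y)$ tends to zero. It does not depend on $\beta$, so take $\beta=0$.

Let $Z^{(j)}$ be block $j$, let $W^{(j)}$ be its selected column, and put $D^{(j)}\triangleq(aW^{(j)}+\eta,\ e_jbW^{(j)}+\epsilon)$. Apply the chain rule over the independent blocks, and in term $j$ reveal all other blocks together with their selections. This gives

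$$\mathcal I(Z;X,Y)\le\sum_{j=1}^{k'}\mathcal I\left(Z^{(j)};D^{(j)}\right).$$

The terms are equal because $\epsilon$ is symmetric. We take $e_j=1$ and drop the superscript.

Let $\Lambda(w,D)$ be the density of $D$ given $W=w$, divided by its marginal density. The likelihood ratio of $D$ given the whole block is the average of $\Lambda(\cdot,D)$ over its $p_0$ columns. Given the selection, $W$, and $D$, each unselected column contributes a term of mean one. Jensen's inequality and $\log(1+x)\le x^\lambda/\lambda$ give, for any $\lambda\in(0,1]$,

$$\mathcal I(Z;X,Y)\le k'\,\mathbb E\log\left(1+\frac{\Lambda(W,D)}{p_0}\right)\le\frac{k'}{\lambda p_0^\lambda}\,\mathbb E\Lambda(W,D)^\lambda. \tag{9}$$

The last expectation is a product over the $n$ rows. For one row, let $f_w(x,y)\triangleq g(x-aw)\varphi(y-bw)$, where $\varphi$ is the standard Gaussian density. Let $\bar f\triangleq\int f_w\varphi(w)\,dw$. By (D),

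$$\log(f_w/f_0)=bwS+O(b^2w^2),\qquad S\triangleq\psi(x)/\sqrt J+y, \tag{10}$$

uniformly in $(x,y,w)$. Write $\mathbb E_0$ for expectation with $(x,y)\sim f_0$ and an independent $w\sim\mathcal N(0,1)$. Then $\mathbb E_0S^2=2$. Since $\int f_w=1$ for every $w$, equation (10) also shows that $S$ is sub-Gaussian.

Averaging the exponential of equation (10) over $w$ gives $-Cb^2\le\log(\bar f/f_0)\le Cb^2(1+S^2)$ for small $b$. Hence

$$z\triangleq\log(f_w/\bar f)=bwS+O\left(b^2(1+w^2+S^2)\right).$$

Because $\mathbb E_0(\bar f/f_0)=\mathbb E_0(e^z\bar f/f_0)=1$, the factor for one row is

$$\mathbb E_0\left[\frac{\bar f}{f_0}e^{(1+\lambda)z}\right]=1+\mathbb E_0\left[\frac{\bar f}{f_0}\left\{e^{(1+\lambda)z}-(1+\lambda)e^z+\lambda\right\}\right].$$

Divided by $b^2$, the last integrand tends to $\lambda(1+\lambda)w^2S^2/2$ as $b\to0$. For $b\le b_0$ it is dominated by $C(1+w^2+S^2)^2\exp\{Cb_0(1+w^2+S^2)\}$, which is integrable if $b_0$ is small. The factor is thus $1+(1+o(1))\lambda(1+\lambda)b^2$, and equation (9) becomes

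$$\mathcal I(Z;X,Y)\le\frac2\lambda\,(k')^{1+\lambda}p^{-\lambda}\exp\{(1+o(1))\lambda(1+\lambda)cL\}.$$

If $A=\infty$, then $k'\le n=e^{o(L)}$, and any $\lambda$ with $(1+\lambda)c<1$ makes the bound vanish.

Otherwise $k'\le\sqrt n$, so $(k')^{1+\lambda}p^{-\lambda}\le n^{(1-\lambda)/2}e^{-\lambda L}$. For $A\le2$, take $\lambda=1$ and use $c<1/2$. For $2<A<\infty$, we have $\log n\le(1+o(1))L/(A-1)$, so the bound vanishes provided

$$c<\frac{\lambda-(1-\lambda)/(2A-2)}{\lambda(1+\lambda)}.$$

At $\lambda=1/(\sqrt{2A}-1)$, the right side equals $\omega$. $\square$

It remains to identify the marginal law of $(X,Y)$, which does not depend on the selected columns. Let $\bar e$ be the average of the signs.

**Lemma 5.4.** *Suppose in addition that $k'L=O(\sqrt n)$, and put $\theta_n\triangleq\bar e\,c\sqrt J\,k'L/\sqrt n$. Up to $o(1)$ in total variation, the pairs $(X_i,Y_i)$ are i.i.d. with*

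$$X_i\overset{\mathcal L}{=}\eta_i+\sqrt{k'}\,aN,\qquad Y_i\mid X_i\sim\mathcal N\left(\beta X_i+\frac{\theta_n\psi(X_i)}{J\sqrt n},\ 1+k'b^2\right). \tag{11}$$

*Proof.* Let $v\triangleq k'a^2=O(n^{-1/2})$ and $W_i\triangleq(Z\delta)_i\sim\mathcal N(0,v)$. Regressing $(Z\gamma)_i$ on $W_i$ gives

$$X_i=W_i+\eta_i,\qquad Y_i=\beta X_i+\bar e\sqrt J\,W_i+\epsilon_i',$$

where $\epsilon_i'\sim\mathcal N(0,1+k'b^2(1-\bar e^2))$ is independent of $(W_i,\eta_i)$.

Let $\mathsf P_x$ be the law of $W_i$ given $X_i=x$, which has density proportional to $g(x-w)e^{-w^2/(2v)}$. Let $\mathsf Q_x\triangleq\mathcal N(v\psi(x),v)$. Replacing $\mathsf P_x$ by $\mathsf Q_x$ gives exactly (11).

The derivative of $\log(d\mathsf P_x/d\mathsf Q_x)$ is $\psi(x-w)-\psi(x)$, which is at most $C|w|$ in absolute value. The transportation and logarithmic Sobolev inequalities for a Gaussian law of variance $v$ (cf Boucheron, Lugosi & Massart (2013)) bound the $2$-Wasserstein distance by

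$$\mathcal W_2^2(\mathsf P_x,\mathsf Q_x)\le2v\,\mathrm{KL}(\mathsf P_x\|\mathsf Q_x)\le v^2\int\{\psi(x-w)-\psi(x)\}^2\,d\mathsf P_x(w).$$

The average of the right side over $X_i$ is at most $Cv^2\mathbb EW_i^2=Cv^3$.

Since $\operatorname{Var}\epsilon_i'\ge1$, convexity over an optimal coupling shows that the two conditional laws of $Y_i$ have Kullback–Leibler divergence at most $J\mathcal W_2^2(\mathsf P_x,\mathsf Q_x)/2$. The divergence for the whole sample is therefore $O(nv^3)\to0$. $\square$

*Proof of the lower bound in Theorem 3.6.* We use two standard facts for a compact action space and a bounded lower semicontinuous loss (Le Cam (1986)). First, the minimax risk of a dominated experiment is the supremum of the minimax risks of its finite sub-experiments. Second, if a sequence of finite experiments converges, in the sense that their likelihood ratios converge jointly in law, then the limit inferior of their minimax risks is at least the minimax risk of the limit. We take the action space $[-\infty,\infty]$ with $\ell(\pm\infty)=\sup\ell$, which does not change any minimax risk.

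Suppose that $\kappa>0$. The risk of any rule in the limit experiment is continuous in $\theta$. It therefore suffices to treat a finite set of points $(h,\theta)$ with $|\theta|<\omega\kappa\sqrt J$.

Choose $c\in(0,\omega)$ and $\kappa'\in(0,\kappa)$ such that $|\theta|\le c\kappa'\sqrt J$ at all of these points. Let $k'\triangleq\lfloor\kappa'\sqrt n/L\rfloor$. Then $k'\to\infty$, and $k'\le k\wedge\sqrt n$ for large $n$. To each point, associate the mixture above with $\beta=h/\sqrt n$ and with signs chosen so that $\theta_n\to\theta$. These mixtures are supported on $\Theta_n$ for large $n$, so the largest of their risks is a lower bound for the maximal risk.

By Lemmata 5.3 and 5.4, at a cost of $o(1)$ in risk, we may take $Z$ to be independent noise and $(X,Y)$ to follow equation (11). There, the law of $X$ and the conditional variance $1+o(1)$ are the same at all points. The conditional mean of $Y_i$ is

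$$n^{-1/2}\left\{h\,\chi(X_i)+(h+\theta_n)\,\psi(X_i)/J\right\}.$$

This is a Gaussian linear regression on $\chi(X)$ and $\psi(X)/J$. As $\psi$ is Lipschitz and $k'a^2\to0$, its normalized Gram matrix converges in probability to

$$\operatorname{diag}(\sigma_\eta^2-1/J,\ 1/J)=\operatorname{diag}(1/v_1,\ 1/v_2).$$

Its likelihood ratios therefore converge jointly in law to those of Definition 3.5, which proves the bound.

When $\kappa=0$, take $\gamma=\delta=0$. Then equation (11) holds exactly with $k'=0$ and $\theta_n=0$, and the same argument applies. $\square$

#### 5.1.5 Proof of the Corollaries

Corollary 3.6.2 follows from Theorem 3.6 and the first paragraph of the proof of its upper bound.

*Proof of Corollary 3.6.1.* By rescaling, take $\sigma_\eta=\sigma_\epsilon=1$. Here $\omega=1$ and $L\sim\log p$. All of the upper bounds follow from Theorem 3.2.

For the lower bounds in (i), give $h$ the uniform prior on $[-h_0,h_0]$ and let $\theta=\pm\kappa$ with equal probability. Letting $h_0\to\infty$ in the Bayes risk gives

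$$\mathcal R_\ell(\kappa)\ge\inf_{y\in\mathbb R}\tfrac12\left\{\mathbb E\ell(N+\kappa+y)+\mathbb E\ell(N-\kappa+y)\right\}.$$

For $\ell(z)=z^2\wedge T$, the right side tends to $\inf_y(1+\kappa^2+y^2)=1+\kappa^2$ as $T\to\infty$. For $\ell(z)=\mathbf 1\{|z|>x\}$ with $x\ge\kappa$, the expression inside the infimum equals

$$\tfrac12\left\{\mathbb P(|N+y|>x-\kappa)+\mathbb P(|N+y|>x+\kappa)\right\}.$$

This is smallest at $y=0$, where it equals $\mathbb P(|N+\kappa|>x)$. The statement about intervals follows because $q_\alpha(\kappa)>\kappa$ for $\alpha\le1/2$.

For (ii), use the mixture of Section 5.1.4 with $k'=k$ and with a constant $c'\in(c,1)$ in place of $c$. Compare two hypotheses:

- all signs are $+1$ and $\beta=-kb^2/(1+kb^2)$;
- all signs are $-1$ and $\beta=kb^2/(1+kb^2)$.

Under both, $X_i$ and $Y_i$ are independent centered Gaussians with variances $1+kb^2$ and $1+kb^2/(1+kb^2)$. By Lemma 5.3, the two laws of the full data are within $o(1)$ in total variation. The two values of $\beta$ differ by $(2c'+o(1))k\log(p)/n$. Hence any estimator errs by more than $ck\log(p)/n$ with probability at least $1/2-o(1)$ under one of them. $\square$

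## References

Armstrong, T. B. & Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

Bellec, P. C. & Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 713–743.

Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Ann. Statist.*, 12, 864–879.

Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3, 203–268.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradic, J., Fan, J., & Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, 50, 615–639.

Cai, T. T. & Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 45, 615–646.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, 37, 271–288.

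Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Gnanadesikan, R. & Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 28, 81–124.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., & Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Y., Ghosh, S., Weng, H., & Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Hayashi, M. (2011). Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inform. Theory*, 57, 3989–4001.

Hu, H. & Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

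Huber, P. J. (1981). *Robust Statistics*. Wiley.

Ingster, Y. I., Tsybakov, A. B., & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.*, 4, 1476–1526.

Javanmard, A. & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2869–2909.

Javanmard, A. & Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*, 46, 2593–2622.

Jin, J., Mackey, L., & Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Law, M. & Ritov, Y. (2019). Inference without compatibility. arXiv:1903.06295; revised January 2020.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Mackey, L., Syrgkanis, V., & Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In *International Conference on Machine Learning*. arXiv:1711.00342.

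Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 375–389.

van de Geer, S., Bühlmann, P., Ritov, Y., & Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42, 1166–1202.

Zhang, C.-H. & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B*, 76, 217–242.
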